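# Step-Size Thresholds of EXTRA in Non-convex Distributed Optimization: From the Spectral Gap to Maximum Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized method **EXTRA** reaches consensual first-order stationarity on smooth non-convex problems when its step-size $\alpha$ is small enough. We ask how large $\alpha$ can be on a given network, for $L$-smooth costs and mixing matrices $\mathbf W$ and $\theta\mathbf I+(1-\theta)\mathbf W$. We show that i) for the usual choice $\theta=1/2$, the threshold for $\alpha L$ is exactly $\min\{(1-\lambda_2(\mathbf W))/2,\ (5+3\lambda_{\min}(\mathbf W))/4\}$; ii) on poorly connected networks, a smaller $\theta$ almost doubles it; and iii) as $\theta\to0$, it is asymptotic to $\sqrt{\theta/\kappa_n}$, where $\kappa_n$ is the value of a bisection problem on the network. In the last regime the threshold is not determined by the spectrum of $\mathbf W$, can depend on the dimension $n$, and is NP-hard to compute for $n=1$. For all networks and all $\theta$, we determine it within an absolute factor.

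## I. Introduction

Many tasks in learning, estimation and control require $m\ge2$ agents to solve
$$\min_{\xi\in\mathbb R^n} f(\xi),\qquad f(\xi)=\sum_{i=1}^m f_i(\xi).\tag{1}$$
Agent $i$ knows only the smooth, possibly non-convex cost $f_i$, and talks only to its neighbors in an undirected graph.

**EXTRA** [1] addresses (1) with a constant step-size $\alpha$. Stack the agents' estimates as $x=(x_1,\dots,x_m)$ and put $F(x)=\sum_i f_i(x_i)$. Given mixing matrices $\mathbf W$ and $\mathbf V$, the method is
$$\begin{aligned}x^1&=\mathbf Wx^0-\alpha\nabla F(x^0),\\ x^{k+2}&=(\mathbf I+\mathbf W)x^{k+1}-\mathbf Vx^k-\alpha[\nabla F(x^{k+1})-\nabla F(x^k)].\end{aligned}\tag{2}$$

For convex costs the admissible step-sizes are well understood. The range given in [1] was enlarged to $\alpha L<(5+3\lambda_{\min}(\mathbf W))/4$ for $\mathbf V=(\mathbf I+\mathbf W)/2$; see [2]. For non-convex costs, sufficient conditions follow from an augmented Lagrangian argument [3] and from the unified analysis in [4], whose step-sizes scale with the spectral gap. Divergence can occur without global smoothness [5]. Recent sharp results treat other settings, namely rates of gradient tracking [6] and a structured class of "complementary" networks [7].

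Qin and Pu [8] study non-convex **EXTRA** for the whole family $\mathbf V=\theta\mathbf I+(1-\theta)\mathbf W$, $0<\theta\le1/2$. Their first-order guarantee requires, in particular,
$$\alpha L<(1-\varrho^2)/48,\tag{3}$$
where $\varrho$ is the spectral radius of the matrix $\mathbf P$ that drives the disagreement between agents. This condition sees the network only through its eigenvalues, and it is of order $\theta$ for small $\theta$.

We ask for the true threshold as a function of $\mathbf W$ and $\theta$, and whether it is a spectral quantity at all.

1. Theorems III.1 and III.3 give the exact threshold for $\theta=1/2$ on every network. If the spectral gap $\mu_2$ is at most $1/3$, they give it for all $\theta\ge(1-\theta)^2\mu_2$, and for every $\theta$ on vertex-transitive networks when $n$ is large enough.
2. Theorems III.2 and III.3 give the threshold within a factor $9$ in all cases, and asymptotically exactly as $\theta\to0$. That limit is governed by a bisection problem, which leads to the hardness result in Corollary III.2.

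Our first proof uses a Zames–Falb multiplier [9], a tool brought to convex optimization in [10]. The second starts from an augmented Lagrangian, as in [3]. Cut problems were used to prove hardness of robustness questions in [11].

Section II fixes the setting, Section III states the results, and Section IV proves them. Section V evaluates them on examples.

### A. Notation

An $m\times m$ matrix acts on $(\mathbb R^n)^m$ through its Kronecker product with $\mathbf I_n$. We write $\Pi=\frac1m\mathbf 1\mathbf 1^\top$, $\bar x=\Pi x$ and $\tilde x=x-\bar x$. The Euclidean norm is $|\cdot|$, and $\|v\|^2=\sum_{k\ge0}|v^k|^2$ for a sequence. The matrix $\mathcal L=\mathbf I-\mathbf W$ has pseudoinverse $\mathcal L^+$ and eigenvalues $\mu_1\le\dots\le\mu_m$. Thus $\mu_2=1-\lambda_2(\mathbf W)$ and $\mu_m=1-\lambda_{\min}(\mathbf W)$. Finally, $|w|_*^2=\langle w,\mathcal L^+w\rangle$ and $\|w\|_*^2=\sum_{k\ge0}|w^k|_*^2$.

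## II. Assumptions and Supporting Results

### A. Definitions and Assumptions

**Assumption II.1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption II.2 (Lower bound).** $\inf f>-\infty$.

**Assumption II.3 (Mixing matrices).** $\mathbf W$ is symmetric and compatible with the graph, $\mathbf W\mathbf 1=\mathbf 1$, and $0=\mu_1<\mu_2\le\mu_m<2$. Moreover, $\mathbf V=\theta\mathbf I+(1-\theta)\mathbf W\succ0$ with $0<\theta\le1/2$.

These are the assumptions of [8], except that coercivity of every $f_i$ is weakened to Assumption II.2. All our bounds on the threshold hold for either class of costs.

**Definition II.1.** A number $a>0$ is *safe* if $\tilde x^k\to0$ and $\Pi\nabla F(x^k)\to0$ whenever $\alpha L\le a$, for all admissible costs on $\mathbb R^n$ and every $x^0$. The *threshold* $a_n^\star=a_n^\star(\mathbf W,\theta)$ is the supremum of the safe numbers.

For an eigenvalue $\mu$ of $\mathcal L$, we always write
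$$\gamma=(1-\theta)\mu,\qquad b=\theta\mu.$$
Assumption II.3 gives $0\le b\le\gamma<1$. Hence
$$a_{\rm flip}:=2-(1-\theta/2)\mu_m=\min_\mu\,(2-\gamma-b/2)>1/2.$$

### B. Algorithm Review and Supporting Results

With $u^k=\alpha\nabla F(x^k)$ and $y^0=0$, iteration (2) is equivalent to
$$x^{k+1}=x^k-\mathcal Lx^k+y^k-u^k,\qquad y^{k+1}=y^k-\theta\mathcal Lx^k.\tag{4}$$
We also run (4) with other inputs $u^k$. In all cases $\bar y^k=0$, so $\bar x^{k+1}-\bar x^k=-\bar u^k$.

**Lemma II.1.** Let $0<a<a_{\rm flip}$, and let $u^k=ax^k-q$ for all large $k$, with $q$ fixed. Then $x^k,y^k,u^k$ converge exponentially. The limit $x^\infty$ is consensual, and $u^\infty=y^\infty$ is orthogonal to it.

*Proof.* The average contracts by the factor $|1-a|<1$. A mode $\mu>0$ has characteristic polynomial $\chi(z)=(z-1)(z-1+\mu+a)+b$. Its roots lie in the open unit disc, because
$$\chi(1)=b>0,\qquad \chi(-1)=2(2-\gamma-b/2-a)>0,\qquad\chi(0)=1-\gamma-a<1.$$
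The remaining claims follow by passing to the limit in (4). ∎

Set $x^k=y^k=u^k=0$ for $k<0$, except that $u^{-1}=-x^0$. Then (4) holds for all $k\in\mathbb Z$.

Call a sequence *settling* if it vanishes for all sufficiently negative $k$ and converges exponentially as $k\to\infty$. Its transform $\check x(z)=\sum_kx^kz^{-k}$ extends from $|z|>1$ to the points $z=e^{\mathrm i\omega}\ne1$. For a settling solution of (4), the components in the eigenspace of $\mu$ satisfy
$$\check u_\mu=-h_\mu\check x_\mu,\qquad h_\mu(z)=z-1+\mu+\frac b{z-1}.\tag{5}$$
On the unit circle put $s=|z-1|^2\in(0,4]$ and $d=s-b$. Then $\sin^2\omega=s(1-s/4)$, and
$$\operatorname{Re}h_\mu=\gamma-\frac d2,\qquad \operatorname{Im}h_\mu=\frac ds\sin\omega,\qquad |h_\mu|^2=\gamma^2-\gamma d+\frac{d^2}s.\tag{6}$$

**Lemma II.2.** If $p$ and $r$ are real settling sequences and $r^\infty=0$, then
$$\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\langle\check p,\check r\rangle\,d\omega=\sum_k\Big\langle p^k-\tfrac12p^\infty,\ r^k\Big\rangle .$$

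*Proof.* For $p^\infty=0$ this is Parseval's identity. By linearity, it remains to treat the step $p^k=p^\infty1_{k\ge0}$, whose transform is $p^\infty z/(z-1)$. The function
$$\operatorname{Re}\frac{z^{k+1}}{z-1}=\frac{\sin((k+\frac12)\omega)}{2\sin(\omega/2)}$$
is bounded by $|k|+1$ and has mean $1_{k\ge0}-\frac12$. Integrate term by term. ∎

## III. Main Results

### A. Properties of Mixing Matrices

Besides eigenvalues, the results involve
$$\kappa_n=\max\Big\{\tfrac1m|w|_*^2:\ w_i\in\mathbb R^n,\ |w_i|\le1,\ \textstyle\sum_iw_i=0\Big\}.\tag{7}$$
For $n=1$ and even $m$, the maximum is attained at a balanced vector of signs, that is, at a bisection of the agents (see Section IV-E). For $n\ge m$, it is a semidefinite program in the Gram matrix of the $w_i$.

**Lemma III.1.** Let Assumption II.3 hold.

1. $\kappa_n\le1/\mu_2$. Equality holds if $\mathbf W$ is invariant under a transitive group of permutations and $n$ is at least the multiplicity of $\mu_2$.
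2. Let $|w_i|\le r/\sqrt m+e_i$ for all $i$, where $r,e_i\ge0$. Then $|w|_*\le2\sqrt{\kappa_n}\,r+|e|/\sqrt{\mu_2}$. If also $\bar w=0$, then $|w|_*\le\sqrt{\kappa_n}\,r+\sqrt{2/\mu_2}\,|e|$.

### B. Step-Size Thresholds of EXTRA

The first two theorems give sufficient conditions, and the third gives a necessary one.

**Theorem III.1.** Let Assumptions II.1–II.3 hold. Put $\bar a=a_{\rm flip}$ if $\theta=1/2$, and $\bar a=1/3$ otherwise. If
$$\alpha L<\min\{(1-\theta)\mu_2,\ \sqrt{\theta\mu_2},\ \bar a\},\tag{8}$$
then for every $x^0$,
$$\sum_{k\ge0}\big(|\tilde x^k|^2+|\Pi\nabla F(x^k)|^2\big)<\infty.\tag{9}$$

In particular, both squared residuals tend to zero, and their running averages are $\mathcal O(1/k)$.

**Theorem III.2.** Under Assumptions II.1–II.3, conclusion (9) also holds if
$$\alpha L<\big(\sqrt{\kappa_n/\theta}+8/\mu_2\big)^{-1}.$$

**Theorem III.3.** Let Assumption II.3 hold and let $n\ge1$. If
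$$\alpha L>\min\{(1-\theta)\mu_2,\ \sqrt{\theta/\kappa_n},\ a_{\rm flip}\},$$
then there are coercive $C^\infty$ costs satisfying Assumption II.1, and a point $x^0$, such that the iterates are bounded and $|\tilde x^k|+|\Pi\nabla F(x^k)|\not\to0$.

If $\alpha L>\sqrt{\theta/\kappa_n}$, there are also $L$-smooth quadratic costs with a strongly convex sum for which the iterates are unbounded from almost every $x^0$.

**Corollary III.1.** Let Assumption II.3 hold and let $n\ge1$.

1. If $\theta=1/2$, then
$$a_n^\star=\min\Big\{\frac{1-\lambda_2(\mathbf W)}2,\ \frac{5+3\lambda_{\min}(\mathbf W)}4\Big\}.$$
2. If $\mu_2\le1/3$, and either $\theta\ge(1-\theta)^2\mu_2$ or $\kappa_n=1/\mu_2$, then
$$a_n^\star=\min\{(1-\theta)\mu_2,\ \sqrt{\theta\mu_2}\}.$$
3. In all cases,
$$\tfrac19\min\{\mu_2,\sqrt{\theta/\kappa_n}\}\le a_n^\star\le\min\{\mu_2,\sqrt{\theta/\kappa_n}\}.$$
4. If $\mathbf W\succeq0$, so that every small $\theta$ is admissible, then $a_n^\star/\sqrt\theta\to1/\sqrt{\kappa_n}$ as $\theta\to0$.

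**Remark 1.** Let $\mu_2\le1/3$, and let $\theta_\circ\in(0,\mu_2)$ solve $\theta=(1-\theta)^2\mu_2$. Replacing $\theta=1/2$ by $\theta_\circ$ multiplies the threshold by $2(1-\theta_\circ)$ at no extra cost per iteration. No admissible $\theta$ gains more than a factor $2$.

**Corollary III.2.** Given rational $\mathbf W$ and $\theta$ satisfying Assumption II.3, it is NP-hard to compute $a_1^\star$ within relative error $1/(100m^3)$. This remains true when $\mathbf W$ is positive semidefinite with positive entries.

## IV. Proofs

### A. Proof of Lemma III.1

The bound in 1) follows from $|w|_*^2\le|w|^2/\mu_2$. Under transitivity, the projector onto the eigenspace of $\mu_2$ has constant diagonal. A matrix whose columns form an orthonormal basis of that space therefore has rows of equal length. Normalizing the rows gives a feasible point of (7) with value $1/\mu_2$.

For 2), split $w=w'+w''$ with $|w_i'|\le r/\sqrt m$ and $|w_i''|\le e_i$. The blocks of $\tilde w'$ sum to zero and have norm at most $(r+|\bar w'|)/\sqrt m$. Hence
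$$|w|_*\le\sqrt{\kappa_n}\,(r+|\bar w'|)+|\tilde w''|/\sqrt{\mu_2}.$$
The first claim follows from $|\bar w'|\le r$. If $\bar w=0$, use instead $|\bar w'|=|\bar w''|$, $\kappa_n\le1/\mu_2$ and $|\bar w''|+|\tilde w''|\le\sqrt2|e|$. ∎

### B. Proof of Theorem III.1

We first construct one multiplier that works for all modes. We then pair it with an inequality valid for every smooth cost.

For $\rho\in[0,1)$ and $K>1$, let
$$M(z)=(z-1)\Big(\frac{K(1-\rho)}{z-\rho}-1\Big).$$
Put $A=(K-1)(1-\rho)^2$ and $B=(K-1)(1-\rho^2)+2(1-\rho)$. Expanding on the unit circle gives
$$|z-\rho|^2M(z)=\tfrac s2(B+\rho s)+\mathrm i\,(A-\rho s)\sin\omega.\tag{10}$$
For $a>0$ and $s\in[0,4]$, define
$$\Sigma(s)=a(4-s)\frac{A-\rho s}{B+\rho s},\qquad \Psi_\mu(s)=(\gamma^2-a^2)s-\gamma ds+d^2+d\,\Sigma(s).$$
By (6) and (10),
$$\operatorname{Re}\big[\overline{(a-h_\mu)}\,(a+h_\mu)M\big]=-\frac{B+\rho s}{2|z-\rho|^2}\,\Psi_\mu(s).\tag{11}$$

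**Lemma IV.1.** Let $a>0$ be smaller than the right side of (8). There are $\rho$, $K$ and $\sigma>0$ such that, on $[0,4]$, $\Psi_0(s)\ge\sigma s$ and $\Psi_\mu(s)\ge\sigma$ for every eigenvalue $\mu>0$.

*Proof.* We have $a<a_{\rm flip}$. We also have $a<4/5$; for $\theta=1/2$ this follows from $\min\{\mu_2/2,\,2-3\mu_2/4\}\le4/5$.

**Step 1: Parameters.** Set
$$t=\max\Big\{a,\frac\theta{1-\theta}\Big\},\qquad\beta=at,\qquad c=\max\Big\{\frac at,\frac{4a}{4-\beta}\Big\},$$
and define $\eta\ge0$ by $c(4-\beta)=4a(1+4\eta)$. Then $t\le1$, $a\le c\le1$ and $c\beta\ge a^2$. If $\eta>0$, then $t<1$, so $\theta<1/2$, and
$$a<\tfrac13,\qquad c=a/t,\qquad4t\eta=1-t-at/4,\qquad4a\eta\le1-a.\tag{12}$$

Let $\ell=ct/4$. We choose $\rho,K$ so that $A=\ell B$ and $\rho=\eta B$.

If $\eta=0$, take $\rho=0$ and $K=(1+\ell)/(1-\ell)$.

If $\eta>0$, then $\ell=a/4$ and $16\ell\eta\le1-a\le(1-\ell)^2$. Thus $2\ell\tau^2-(1-\ell)\tau+2\eta=0$ has a root $\tau>0$. Take $\rho=\tau/(1+\tau)$, and choose $K$ so that $A=\ell\rho/\eta$. Then $B=A(1+2\tau)+2\rho/\tau=\rho/\eta$, as required.

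In both cases,
$$\Sigma(s)=a(4-s)\frac{\ell-\eta s}{1+\eta s}=as-j(s-\beta),\qquad j:=\frac c{1+\eta s}\le1.$$

**Step 2: The average.** Since $c(1+\eta\beta)\le1+a/4$,
$$\frac{\Psi_0(s)}s=s-a^2+\Sigma(s)=c\beta-a^2+s\Big[1+a-\frac{c(1+\eta\beta)}{1+\eta s}\Big]\ge\tfrac34as.\tag{13}$$

**Step 3: The other modes.** Fix $\mu>0$ and put $\delta=\gamma-a$. The hypotheses give $0<\delta\le(1-a)\gamma$ and $\beta<b\le t\gamma$. We have
$$\Psi_\mu=\delta s(\gamma+a-d)+d^2-jd(s-\beta).$$
We show that this is positive on $[0,4]$.

For $s\le b$, it equals $\delta s(\gamma+a+|d|)+|d|\big(b-s+j(s-\beta)\big)$. This is positive because $b>\beta$ and $0<j\le1$.

Now let $s>b$. Using $s=d+b$ and $s-\beta\le d+t\delta$, we get
$$\Psi_\mu\ge(1-\delta-j)d^2+\delta\Lambda,\qquad\Lambda:=(\gamma-b+a-jt)d+b(\gamma+a).\tag{14}$$

**Case 1: $\eta=0$.** Here $j=c$ and $(ct-a)d\le(c-a)(4-\beta)=a\beta$, so $\Lambda>0$. If $1-\delta-c\ge0$, then (14) suffices. Otherwise $\Psi_\mu$ is a concave quadratic in $s$. It is positive at $s=b$, and
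$$\Psi_\mu(4)=4\big[(2-\gamma-b/2)^2-a^2\big]>0.$$
It is therefore positive on $[b,4]$.

In the two remaining cases (12) holds, so $jt\le a$ and $\Lambda\ge(1-t)\gamma d+b(\gamma+a)$. By (14), we may assume $j>1-\delta$, and it suffices to prove
$$(j-1+\delta)\,d<\delta\Big[(1-t)\gamma+\frac{b(\gamma+a)}d\Big].\tag{15}$$

**Case 2: $\eta>0$ and $t\le2/3$.** Since $\eta s=c/j-1$, the arithmetic–geometric mean inequality gives
$$(j-1+\delta)\,\eta s\le\big(\sqrt c-\sqrt{1-\delta}\big)^2.$$
The expression $\sqrt c-\sqrt{1-\delta}$ is convex in $\delta\in[0,1-a]$ and nonpositive at $0$. At our value of $\delta$ it is positive, and by convexity it is at most $\frac\delta{1-a}(\sqrt c-\sqrt a)$. Also, (12) gives $t\eta\ge\frac5{24}(1-t)$. Using $\delta\le(1-a)\gamma$ and $t\ge a$,
$$(j-1+\delta)s\le\frac{\delta^2}{(1-a)^2}\,\frac{a(1-\sqrt t)^2}{t\eta}\le\delta\gamma(1-t)\,\frac{24a}{5(1-a)(1+\sqrt a)^2}.$$
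The last fraction increases with $a$ and is below $0.97$ at $a=1/3$. As $d<s$, (15) follows.

**Case 3: $\eta>0$ and $t>2/3$.** Now $t=\theta/(1-\theta)$, so $b=t\gamma$. From $1+a-\gamma<j<3a/2$ we get
$$\gamma>\tfrac56,\qquad\gamma+a>1,\qquad b>\tfrac59,\qquad d<\tfrac{31}{36}s\le\tfrac{31}9.$$
The bracket in (15) therefore exceeds $\frac56(1-t)+\frac5{31}$. On the other hand, (12) gives
$$(j-a)s\le\frac{as}t\Big[(1-t)\Big(1-\frac s4\Big)+\frac{ats}{16}\Big]\le\frac{a(1-t)}t+a^2\le\frac{1-t}2+\frac19.$$
Since $j\le1$, we have $j-1+\delta\le\frac\delta{1-a}(j-a)$. The left side of (15) is thus at most $\delta\big[\frac34(1-t)+\frac{31}{216}\big]$. As $\frac{31}{216}<\frac5{31}$, (15) follows.

**Step 4: Strictness.** Increasing $K$ with $\rho$ fixed strictly increases $\Sigma$ on $[0,4)$, because
$$(1-\rho)(B+\rho s)-(1+\rho)(A-\rho s)=2(1-\rho)^2+2\rho s>0.$$
By (13), any such increase makes $s-a^2+\Sigma(s)$ positive on $[0,4]$. A small enough increase keeps the finitely many $\Psi_\mu$, $\mu>0$, positive. Compactness now gives $\sigma$. ∎

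*Proof of Theorem III.1.* Choose $a$ strictly between $\alpha L$ and the right side of (8), and take $\rho,K$ from Lemma IV.1.

The function $G=\frac a2|\cdot|^2-\alpha F$ is strongly convex and has a $2a$-Lipschitz gradient. Its conjugate $G^*$ is therefore finite, differentiable and $\frac1{2a}$-strongly convex. Following the standard reduction in smooth interpolation [12], we use the convex function
$$\varphi=2aG^*-\tfrac12|\cdot|^2,\qquad\text{which satisfies}\quad\nabla\varphi\big(ax-\alpha\nabla F(x)\big)=ax+\alpha\nabla F(x).$$

For a solution of (4), put
$$p^k=ax^k+u^k,\qquad q^k=ax^k-u^k,\qquad\hat q^k=\rho\hat q^{k-1}+(1-\rho)q^k,$$
with $\hat q^k=0$ for $k<-1$.

Fix $N\ge0$. Use the true inputs $u^k=\alpha\nabla F(x^k)$ for $0\le k\le N$, and then continue with $u^k=ax^k-\hat q^N$. Thus $q^k=\hat q^k=\hat q^N$ for $k>N$, and all sequences are settling by Lemma II.1. Below, $C$ denotes constants independent of $N$.

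For every $k\ge0$,
$$\begin{aligned}\langle p^k,\hat q^k-\hat q^{k-1}\rangle&\ge\varphi(\hat q^k)-\varphi(\hat q^{k-1}),\\ \langle p^k,q^{k+1}-q^k\rangle&\le\varphi(q^{k+1})-\varphi(q^k).\end{aligned}\tag{16}$$
Indeed, for $k>N$ all four sides vanish. For $k\le N$ we have $p^k=\nabla\varphi(q^k)$, which gives the second line. The first follows from
$$\varphi(\hat q^k)-\varphi(\hat q^{k-1})\le(1-\rho)\big[\varphi(q^k)-\varphi(\hat q^{k-1})\big]\le(1-\rho)\langle p^k,q^k-\hat q^{k-1}\rangle.$$

Let $r^k=K(\hat q^k-\hat q^{k-1})-(q^{k+1}-q^k)$. Then $\check r=M\check q$ and $\sum_kr^k=(K-1)q^\infty$. The terms with $k<0$ do not depend on $N$. Summing (16) and applying Lemma II.2 gives
$$\frac1{2\pi}\int\operatorname{Re}\langle\check p,\check r\rangle\,d\omega\ge(K-1)\big[\varphi(q^\infty)-\tfrac12\langle p^\infty,q^\infty\rangle\big]-C.\tag{17}$$
Use $G^*(q^\infty)\ge\langle q^\infty,x^\infty\rangle-G(x^\infty)$ and $\langle x^\infty,u^\infty\rangle=0$. They show that the bracket is at least $2a\alpha F(x^\infty)$. Since $x^\infty$ is consensual, this is at least $2a\alpha\inf f$.

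By (5), $\check p_\mu=(a-h_\mu)\check x_\mu$ and $\check q_\mu=(a+h_\mu)\check x_\mu$. Hence (11), (17) and Lemma IV.1 give
$$\int\Big(s|\check x_0|^2+\sum_{\mu>0}|\check x_\mu|^2\Big)d\omega\le C.$$
By Parseval's identity, $\sum_{k=0}^N(|\bar u^k|^2+|\tilde x^k|^2)\le C$. These terms belong to the true trajectory, so letting $N\to\infty$ proves (9). ∎

### C. Proof of Theorem III.2

Put $a=\alpha L$ and $\varepsilon=a/\mu_2$. The hypothesis reads $a\sqrt{\kappa_n/\theta}<1-8\varepsilon$, so $\varepsilon<1/8$ and $a<2\varepsilon<1/4$. If $a^2<\theta\mu_2$, Theorem III.1 applies. We may therefore assume
$$\theta\le a\varepsilon<1/32.$$

Fix $N$. From time $N$ on, replace $\alpha F$ by its majorant
$$Q(x)=\alpha F(x^N)+\langle u^N,x-x^N\rangle+\tfrac a2|x-x^N|^2.$$
Lemma II.1 makes all the sequence norms below finite. Again $C$ denotes constants independent of $N$.

Let $\Phi_k$ equal $\alpha F(x^k)$ for $k\le N$ and $Q(x^k)$ for $k\ge N$. Put $v^k=x^{k+1}-x^k$, $g^k=u^{k+1}-u^k$ and $w^k=\theta\mathcal Lx^k$. For all $k\ge0$,
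$$\Phi_{k+1}\le\Phi_k+\langle u^k,v^k\rangle+\tfrac a2|v^k|^2,\qquad|g_i^k|\le a|v_i^k|,\qquad|v_i^k|\le\frac{|\bar v^k|}{\sqrt m}+|\tilde v_i^k|.\tag{18}$$

**Step 1: Descent.** Let $E_k=\Phi_k-\langle y^k,x^k\rangle+\frac{1-\theta}2\langle x^k,\mathcal Lx^k\rangle$. By (4) and (18),
$$E_{k+1}-E_k\le-\big(1-\tfrac a2\big)|v^k|^2+\tfrac{1-\theta}2\langle v^k,\mathcal Lv^k\rangle+\theta\langle x^k,\mathcal Lx^k\rangle.$$
The middle term is at most $\frac12|\tilde v^k|^2$, and $E_\infty=Q(x^\infty)\ge\alpha\inf f$. Therefore
$$(1-\varepsilon)\|\bar v\|^2\le\|w\|_*^2/\theta+C.\tag{19}$$

**Step 2: The agents move almost together.** Write $X=\sqrt{\kappa_n}\,\|\bar v\|$ and $Y=\|\tilde v\|/\sqrt{\mu_2}$. By (6),
$$|h_\mu|^2=\gamma^2+(1-\gamma)\frac{d^2}s-\gamma b\,\frac ds\ge\gamma(\gamma-b)\ge(1-2\theta)^2\mu^2.$$
Since $\check g_\mu=-h_\mu\check v_\mu$, Parseval's identity, (18) and Lemma III.1 give
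$$Y\le\frac{\|g\|_*}{(1-2\theta)\mu_2}+C\le\frac\varepsilon{1-2\theta}(2X+Y)+C.$$
As $1-2\theta-\varepsilon>13/16$, it follows that
$$\sqrt2\,Y\le4\varepsilon X+C.\tag{20}$$

**Step 3: A bound at each agent.** The sequence $\zeta^k=y^k-u^k=v^k+\mathcal Lx^k$ satisfies
$$\zeta^{k+1}=(1-\theta)\zeta^k+\theta v^k-g^k,\qquad w^k=\theta(\zeta^k-v^k).$$
Solving this recursion and using (18),
$$|w_i^k|\le\sum_{l=0}^k\nu_{k-l}|v_i^l|+\theta(1-\theta)^k|\zeta_i^0|,$$
where $\nu_0=\theta$ and $\nu_l=(a+\theta)\theta(1-\theta)^{l-1}$ for $l\ge1$. These weights sum to $a+2\theta\le a(1+2\varepsilon)$.

Because $\bar w^k=0$, the sharper bound of Lemma III.1 applies at each $k$. Young's convolution inequality and (20) then yield
$$\|w\|_*\le a(1+2\varepsilon)(X+\sqrt2\,Y)+C\le a(1+2\varepsilon)(1+4\varepsilon)X+C.$$
Consequently,
$$\|w\|_*/\sqrt\theta\le(1-8\varepsilon)(1+2\varepsilon)(1+4\varepsilon)\|\bar v\|+C\le(1-2\varepsilon)\|\bar v\|+C.$$
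Since $(1-2\varepsilon)^2<1-\varepsilon$, inequality (19) bounds $\|\bar v\|$, and then $\|w\|_*$, independently of $N$. Finally, $\bar v^k=-\bar u^k$ and $|w^k|_*^2\ge\theta^2\mu_2|\tilde x^k|^2$. Letting $N\to\infty$ proves (9). ∎

### D. Proof of Theorem III.3

Put $a=\alpha L$. For a block diagonal matrix $H$ with symmetric blocks $H_i$, let $J(H)$ be the linear map (4) with $u=Hx$, acting on $\{(x,y):\bar y=0\}$.

**Lemma IV.2.** Suppose that $-a\mathbf I\preceq H_i\preceq a\mathbf I$ for all $i$, and that $J(H)$ has an eigenvalue $z\ne1$ with $|z|=1$. Then the first conclusion of Theorem III.3 holds.

*Proof.* Take an eigenvector $(x_\circ,y_\circ)$, real if $z=-1$. By (4), $x_\circ\neq0$. Set
$$\alpha F(x)=\tfrac12\langle x,Hx\rangle-\langle\operatorname{Re}y_\circ,x\rangle.$$
From $x^0=\operatorname{Re}x_\circ$ and $y^0=0$, the iterates are $x^k=\operatorname{Re}(z^kx_\circ)$. They are bounded, and $x^{k+1}-x^k\not\to0$. Hence $\tilde x^k$ and $\bar u^k$ cannot both tend to zero.

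In an orthonormal eigenbasis of $H_i$, the cost $\alpha f_i$ is a sum of univariate quadratics. Outside an interval containing the relevant coordinate of the orbit, raise each second derivative smoothly to $a$. This makes the costs coercive, and preserves both the orbit and Assumption II.1. ∎

We now treat the three terms of the minimum.

**Case 1: $a>(1-\theta)\mu_2$.** Take $H=-(1-\theta)\mu_2\mathbf I$. The mode $\mu_2$ has characteristic polynomial $z^2-(2-\theta\mu_2)z+1$. Its roots are nonreal and have modulus one.

**Case 2: $a>a_{\rm flip}$.** Take $H=a_{\rm flip}\mathbf I$. The mode $\mu_m$ has eigenvalue $-1$.

**Case 3: $a>\sqrt{\theta/\kappa_n}$.** Let $w$ attain (7). Write $w_i=(w_{i1},w_i')\in\mathbb R\times\mathbb R^{n-1}$, and let $S$ have blocks
$$S_i=\begin{bmatrix}w_{i1}&w_i'^\top\\ w_i'&-w_{i1}\mathbf I_{n-1}\end{bmatrix}.$$
Each $S_i$ has spectral norm $|w_i|\le1$, and $\sum_iS_i=0$. Also $Se=w$ for $e=\mathbf 1\otimes(1,0,\dots,0)^\top$.

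Fix $\lambda\in(\sqrt{\theta/\kappa_n},a)$. For $\tau>0$, consider the symmetric matrix
$$T(\tau)=\tau\mathbf I+(1+\theta/\tau)\mathcal L+\lambda S.$$
For $x=e-(\lambda\tau/\theta)\mathcal L^+w$, we have
$$\langle x,T(\tau)x\rangle=m\tau\,(1-\lambda^2\kappa_n/\theta)+\mathcal O(\tau^2),$$
which is negative for small $\tau$. For large $\tau$, $T(\tau)\succ0$. So $T(\tau)x_\circ=0$ for some $\tau>0$ and $x_\circ\ne0$. Then $(x_\circ,-\theta\mathcal Lx_\circ/\tau)$ is an eigenvector of $J(\lambda S)$ with eigenvalue $1+\tau$.

Choose $0<\epsilon<\min\{a-\lambda,1/2\}$ so small that $J(\lambda S+\epsilon\mathbf I)$ still has spectral radius above $1$. By the proof of Lemma II.1, $J(\epsilon\mathbf I)$ has spectral radius below $1$. Hence $J(H)$ has spectral radius exactly $1$ for some $H=\lambda'S+\epsilon\mathbf I$ with $0<\lambda'<\lambda$.

A fixed point of this $J(H)$ has $x$ consensual and $y=Hx$. Then $0=\bar y=\epsilon x$, so $1$ is not an eigenvalue. Lemma IV.2 applies.

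For the last claim, take $\alpha F(x)=\frac12\langle x,(\lambda S+\epsilon\mathbf I)x\rangle$. The sum $f$ is strongly convex. On the full state space, (4) has a left eigenvector $(l_x,l_y)$ with eigenvalue $z$, where $|z|>1$. It satisfies $l_x=(z-1)l_y$, so $l_x\ne0$. The state is therefore unbounded whenever $l_x^\top x^0\ne0$. By the first equation of (4), so is $x^k$. ∎

### E. Proofs of the Corollaries

*Proof of Corollary III.1.* For 1) and 2), compare Theorems III.1 and III.3. In 1), use $\sqrt{\mu_2/2}>\mu_2/2$. In 2), note that $\theta\ge(1-\theta)^2\mu_2$ is equivalent to $(1-\theta)\mu_2\le\sqrt{\theta\mu_2}$.

Theorems III.2 and III.3 give $a_n^\star\le\mu_2$ and
$$\sqrt{\kappa_n}\le\sqrt\theta/a_n^\star\le\sqrt{\kappa_n}+8\sqrt\theta/\mu_2,\tag{21}$$
which imply 3) and 4). ∎

*Proof of Corollary III.2.* Maximum cut is NP-hard for unweighted graphs [13]. Doubling the number of vertices by adding isolated ones reduces it to maximum bisection.

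Take a graph with an even number $m$ of vertices, Laplacian $\mathbf D$ and maximum bisection size $c^\star$. Let
$$\mathbf W=\Pi+\mathbf I-(\mathbf I+\mathbf D/m^2)^{-1},\qquad\theta=(100m^3)^{-2}.$$
Since $0\preceq\mathbf D\preceq m\mathbf I$, we have $0\preceq\mathbf W-\Pi\preceq\frac1{m+1}\mathbf I$. Thus $\mathbf W$ is positive semidefinite with positive entries, Assumption II.3 holds on the complete graph, and $\mu_2\ge1/2$. Moreover, $\mathcal L^+=\mathbf I-\Pi+\mathbf D/m^2$.

For $n=1$, an extreme point of the feasible set in (7) has at least $m-1$ coordinates equal to $\pm1$. By parity, so is the last one. The objective is convex, so
$$\kappa_1=1+4c^\star/m^3\le2.$$
Distinct possible values of $\sqrt{\kappa_1}$ therefore differ by more than $m^{-3}$. By (21), the stated approximation of $a_1^\star$ determines $\sqrt{\kappa_1}$ within $0.2\,m^{-3}$. It thus determines $c^\star$. ∎

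## V. Numerical Examples

The values below are evaluations of the preceding formulas.

**A ring.** Take $m=20$ agents on a ring, with self-weight $1/2$ and neighbor weights $1/4$. Then $\mu_2=\sin^2(\pi/20)\approx0.02447$ has multiplicity two. For $n\ge2$, Corollary III.1 gives the threshold for every $\theta$. For comparison, $\varrho$ in (3) is the largest modulus of a root of $(z-1)^2+\mu(z-1)+\theta\mu$ over the eigenvalues $\mu>0$.

| $\theta$ | Exact threshold $a_n^\star$ | Right side of (3) |
|---|---|---|
| $1/2$ | $1.22\times10^{-2}$ | $2.5\times10^{-4}$ |
| $\theta_\circ\approx0.0233$ | $2.39\times10^{-2}$ | $5.0\times10^{-4}$ |
| $10^{-4}$ | $1.56\times10^{-3}$ | $4.2\times10^{-6}$ |

No vector of signs satisfies $w_{i-1}+w_{i+1}=2\cos(\pi/10)\,w_i$, so $\kappa_1<1/\mu_2=\kappa_2$. Hence $a_1^\star>a_2^\star$ for all small $\theta$. On this ring, scalar problems tolerate strictly larger step-sizes than planar ones.

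**Two networks with the same spectrum.** Let $m\ge4$ be even, $\theta=m^{-2}$, and $\mathbf W=\Pi+(1-\frac1m)\phi\phi^\top$ for a unit vector $\phi\perp\mathbf 1$. For every such $\phi$, the eigenvalues of $\mathcal L$ are $0,\frac1m,1,\dots,1$.

- If $\phi$ has entries $\pm1/\sqrt m$, the network consists of two weakly coupled halves. Then $\kappa_n=m$ and $a_n^\star=m^{-3/2}$.
- If $\phi$ is proportional to $(m-1,-1,\dots,-1)$, a single agent is weakly attached to the rest. Then $\kappa_n=2$ and $a_n^\star\ge1/((8+\sqrt2)m)$.

Both matrices have nonnegative entries and the same $\varrho$, yet the ratio of their thresholds is unbounded as $m$ grows. No function of $\theta$ and the spectrum of $\mathbf W$ can therefore give the threshold within a constant factor.

## VI. Conclusions

The step-size of non-convex **EXTRA** is limited by common negative curvature, by common positive curvature, and by curvature that differs between agents. The first two mechanisms give the exact threshold for $\theta=1/2$. The third dominates for small $\theta$ and ties the threshold to a bisection problem.

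For $\theta<1/2$, two questions remain open. One is whether the constant $1/3$ in Theorem III.1 can be replaced by $a_{\rm flip}$. The other is the exact threshold when $\kappa_n<1/\mu_2$ and $\theta<(1-\theta)^2\mu_2$, where we have determined it only within a factor $9$ and in the limit $\theta\to0$.
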